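# Replicable Estimation over Convex Classes: A Squaring Law and Its Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicability raises the cost of learning a distribution on $k$ symbols from $k/\alpha^2$ to $k^2/\alpha^2$ samples. We show that this is one case of a general law, and we locate exactly where the law ends. Let $\mathcal P$ be any convex set of distributions on any measurable space, to be estimated to Hellinger error $\alpha$ with constant confidence. For $2\le b<4$ and fixed $\rho\le 1/10$, we prove that

$$\tilde O(\alpha^{-b})\text{ samples suffice}\iff\tilde O(\alpha^{-(2b-2)})\text{ samples suffice }\rho\text{-replicably}.$$

No smoothness, product structure, or bound on densities is assumed. The threshold $b=4$ is sharp. When the ordinary growth exponent is $b\ge4$, the replicable exponent can be any number between $\max\{b,6\}$ and $2b-2$, and no other. Under a bi-Lipschitz convex parametrization and a growth condition on the local entropy, we also determine the fixed-sample and sequential complexities up to constants.

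The lower bound needs no explicit hard family. Its prior is the solution of a convex program with a Gaussian objective. This prior shows that a replicable estimator limits how much Gaussian width the class can gain from one scale to the next. Hypercontractivity removes the need for bounded likelihood ratios.

## 1 Introduction

A replicable estimator gives the identical answer when it is rerun on fresh data with its random seed unchanged (Impagliazzo et al., 2022). In symbols, $A$ is $\rho$-replicable if

$$\Pr\{A(S;r)\ne A(S';r)\}\le\rho\tag{1}$$

for every distribution $p$, where $S,S'\sim p^m$ and the seed $r$ are independent.

For histograms, the price of (1) is known up to a logarithm. Bun et al. (2023) gave an estimator with $O(k^2\log(1/\rho)/(\alpha^2\rho^2))$ samples, and Dewasurendra (2026) proved that $\Omega(k^2/(\alpha^2\rho^2))$ are needed. In terms of the ordinary sample size $m=k/\alpha^2$, the replicable sample size is

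$$(\alpha m/\rho)^2.\tag{2}$$

The same formula describes Euclidean mean estimation (Hopkins et al., 2024). It makes sense for every statistical model, and we ask when it is true.

Let $h(p,q)^2=\int(\sqrt{dp}-\sqrt{dq})^2$. An estimator is *$\alpha$-accurate* on a class $\mathcal P$ if $h(A(S;r),p)\le\alpha$ with probability at least $9/10$ for every $p\in\mathcal P$. Its output need not lie in $\mathcal P$. Let $m(\alpha)$ be the least positive sample size of an $\alpha$-accurate estimator. Define $m_{\rm rep}(\alpha,\rho)$ in the same way for estimators that also satisfy (1). The notation $\tilde O$ refers to $\alpha\to0$. It hides powers of $\log(1/\alpha)$ and constants that may depend on $\mathcal P$.

**Theorem 1 (Main result).** *Let $\mathcal P$ be a convex set of probability distributions on a measurable space, and let $2\le b<4$. Let $\rho=\rho(\alpha)\le1/10$ be constant, or bounded below by a fixed power of $\alpha$ for small $\alpha$. Then*

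$$m(\alpha)=\tilde O(\alpha^{-b})\iff m_{\rm rep}(\alpha,\rho)=\tilde O\big(\rho^{-2}\alpha^{-(2b-2)}\big).$$

For example, an ordinary rate $m^{-2/5}$ corresponds to the replicable rate $m^{-1/3}$, and $m^{-1/3}$ corresponds to $m^{-1/4}$. Nothing else about the convex class matters.

The restriction $b<4$ is necessary, and we can describe exactly what happens beyond it. Define the growth exponents

$$b(\mathcal P)=\limsup_{\alpha\to0}\frac{\log m(\alpha)}{\log(1/\alpha)},\qquad b_{\rm rep}(\mathcal P)=\limsup_{\alpha\to0}\frac{\log m_{\rm rep}(\alpha,1/10)}{\log(1/\alpha)}.$$

**Theorem 2 (All possible exponents).** *A pair of real numbers $(b,b_{\rm rep})$ is the pair of exponents of some convex class with more than one element if and only if $b\ge2$ and*

$$\max\big\{b,\ \min\{2b-2,\,6\}\big\}\le b_{\rm rep}\le2b-2.\tag{3}$$

Thus replicability strictly raises the exponent of every convex class with $2<b<6$. For $b\ge6$ it may leave the exponent unchanged. Convexity is essential: without it, $b_{\rm rep}=b$ is possible for every $b>2$ (Appendix E).

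Theorem 1 compares growth rates. Under standard regularity assumptions we obtain matching bounds at every small accuracy. A *$\delta$-cluster* is a finite subset of $\mathcal P$ whose pairwise Hellinger distances lie in $[\delta,4\delta]$. The *local entropy* is

$$H(\alpha)=\max\big\{1,\ \sup\{\log|F|:F\text{ is a }\delta\text{-cluster for some }\delta\ge\alpha\}\big\}.$$

Let $\bar m_{\rm rep}(\alpha,\rho)$ be the optimal worst-case expected sample size when the replicable estimator may stop adaptively.

**Theorem 3 (Bounds up to constants).** *Let $\mathcal P=\{P_\theta:\theta\in\Theta\}$, where $\Theta$ is a convex subset of a Hilbert space and*

$$\kappa^{-1}|\theta-\theta'|\le h(P_\theta,P_{\theta'})\le|\theta-\theta'|.\tag{4}$$

*Suppose that, for some $0\le a<2$ and $D\ge1$,*

$$H(\delta)\le D(\alpha/\delta)^aH(\alpha)<\infty\qquad(0<\delta\le\alpha\le\alpha_0).\tag{5}$$

*Then, whenever $\alpha\le c\alpha_0$, $H(\alpha)\ge C$ and $\rho\le1/10$,*

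$$m_{\rm rep}(\alpha,\rho)\asymp\frac{H(\alpha)^2}{\alpha^2\rho^2},\qquad\bar m_{\rm rep}(\alpha,\rho)\asymp\frac{H(\alpha)^2}{\alpha^2\rho}.$$

*All constants depend only on $\kappa,a,D$.*

After rescaling, (4) holds for convex classes of densities bounded above and below. It also holds for Gaussian regression over a uniformly bounded convex class with a known design distribution. For such models, under (5), Le Cam's equation $m\alpha^2=H(\alpha)$ is replaced by $\rho\sqrt m\,\alpha=H(\alpha)$.

All results are information theoretic. The lower bounds use (1) only for $p\in\mathcal P$. The estimators satisfy it for every distribution.

**Why a packing is not enough.** Fano's inequality turns a packing into an ordinary lower bound. A packing cannot by itself give (2), because an estimator that identifies the true member of a finite set is already replicable. The histogram lower bound instead uses a torus, whose product structure supplies both isoperimetry and small-ball estimates. A general convex class offers no such coordinates. Taking the convex hull of a packing does not suffice either, as the lower boundary in (3) shows.

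**Outline of the proof.** We draw the unknown distribution by maximizing a Gaussian linear functional minus a strongly convex penalty. The maximizer is a Lipschitz function of the Gaussian, so it inherits Gaussian isoperimetry. It also rarely lands in a subset whose Gaussian width is noticeably smaller than that of the class. Hence a gap in width between two scales forces many small output cells, and their boundaries cause disagreement. Summing the gaps over scales bounds the width of a suitable subfamily $K$ of diameter $\delta$. Up to logarithms, the bound reads

$$w(K)\lesssim\int_0^\delta\big(\rho^2s^2\,m_{\rm rep}(s,\rho)\big)^{1/4}\,ds.\tag{6}$$

Sudakov's inequality then bounds the entropy, and with it the ordinary sample complexity.

This argument needs a Hilbert norm that respects mixtures and is close to the Hellinger distance. Unbounded likelihood ratios stand in the way. We show that polynomial learnability gives them a moment of order slightly above one. Hypercontractivity then produces a subfamily with high moments and large width.

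**Relation to the Donsker condition.** For $m_{\rm rep}(s,\rho)=s^{-b_{\rm rep}}$, the integral (6) converges exactly when $b_{\rm rep}<6$. The corresponding ordinary rate $m^{-1/4}$ is the point at which Dudley's entropy integral diverges. That boundary is known to limit minimum contrast estimators (Birgé and Massart, 1993). Here it separates two behaviors of the minimax complexity itself.

## 2 Related work

The closest work is Dewasurendra (2026). Its lower bound fixes the seed, forms canonical output cells, shows that most of them are small, and applies Gaussian isoperimetry through a Lipschitz map onto a torus. The last step of our Proposition 4 is a version of that argument. The new ingredients are a prior that exists for every convex set, the width criterion for small cells, the summation over scales, and the reduction in Section 5. The link between replicability and isoperimetry is due to Hopkins et al. (2024).

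Other lower bounds treat particular tasks. They include realizable PAC learning (Larsen et al., 2026; Zhang, 2026) and mean estimation, selection and PCA (arXiv:2612.46744). We know of no earlier result that determines replicable rates for general convex classes.

Our estimator combines known tools. It uses Gaussian noise followed by correlated sampling, as in Karbasi et al. (2023), and it works with square roots of densities, as Zhang (2026) does with counts. Appendix D is a logarithm-free form of the amplification of Impagliazzo et al. (2022). Its sequential coin test follows the doubling idea of Hopkins et al. (2024).

The entropy theory of ordinary rates is due to Le Cam (1973), Birgé (1983, 2006), and Yang and Barron (1999). Shrotriya and Neykov (2022) made it exact for convex classes of bounded densities. Wong and Shen (1995) compared KL and Hellinger distances under a moment condition, as we do in Lemma 6. Chatterjee (2014) related Gaussian projections onto convex sets to local widths. Kattis and Nikolov (2017) derived privacy lower bounds from Gaussian width by a different method. Inequality (6) resembles the entropy integrals of Milman and Pisier (1987) and Rudelson and Vershynin (2006), with a sample complexity in place of a dimension.

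## 3 Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. All estimators and events are assumed measurable. We use $d_{\rm TV}(p^m,q^m)\le\sqrt m\,h(p,q)$ and

$$x\log x-x+1\le C(\sqrt x-1)^2(1+\log_+x)\qquad(x\ge0).\tag{7}$$

Since $h^2$ is jointly convex, taking a convex hull does not increase Hellinger diameter. Choosing a maximal $\delta$-separated subset gives the *splitting property*: a subset of $\mathcal P$ of diameter at most $4\delta$ is a union of at most $e^{H(\delta)}$ sets of diameter at most $2\delta$.

Let $G$ be a standard Gaussian vector in a Euclidean space, with law $\gamma$. The width of a bounded set is $w(E)=\mathbb E\sup_{x\in E}\langle G,x\rangle$. We need the following standard facts (Boucheron et al., 2013; Nelson, 1973).

- *Concentration.* An $L$-Lipschitz function of $G$ has variance at most $L^2$. It falls $t$ below its mean with probability at most $e^{-t^2/(2L^2)}$.
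- *Isoperimetry with coarea.* If $f$ is Lipschitz with values in $[0,1]$ and $\gamma\{f>0\}\le s\le1/2$, then
$$\int|\nabla f|\,d\gamma\ge c\sqrt{\log(1/s)}\int f\,d\gamma.\tag{8}$$
- *Sudakov and Dudley.* A set of $M$ points at mutual distance at least $\delta$ has width at least $c\delta\sqrt{\log M}$. Also $w(E)\le C\int_0^\infty\sqrt{\log N(E,s)}\,ds$, where $N$ is the covering number.
- *Hypercontractivity.* Let $G'=\sigma G+\sqrt{1-\sigma^2}\,Z$, with $Z$ an independent copy of $G$. If $1<q_1\le q_2$ and $\sigma^2\le(q_1-1)/(q_2-1)$, then $\|\mathbb E[f(G)\mid G']\|_{q_2}\le\|f(G)\|_{q_1}$.

## 4 A width-gap partition principle

Let $K$ be a compact convex subset of a Euclidean space, indexing distributions $\{P_x:x\in K\}$. Each output $y$ has a closed *basin* $B_y\subseteq K$, consisting of the parameters for which $y$ is correct. Put $d(x,x')=\max\{|x-x'|,\,h(P_x,P_{x'})\}$.

**Proposition 4 (Width gap to disagreement).** *Suppose:*

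1. *There is a continuous $\Psi:K\to[0,R^2]$ such that, for all $x,x'\in K$,*
$$\frac{\Psi(x)+\Psi(x')}2-\Psi\Big(\frac{x+x'}2\Big)\ge\frac{d(x,x')^2}8.\tag{9}$$
2. *Every nonempty basin satisfies $w(B_y)\le w(K)-\Delta$.*
3. *Under each $P_x$, an $m$-sample estimator errs with probability at most $0.12$, and two runs disagree with probability at most $\rho\le0.12$.*

*Then, for a universal $C$,*

$$\Delta\le C\big(R+R^{3/2}(\rho^2m)^{1/4}\big).\tag{10}$$

*Proof.* We may assume that $\Delta/R$ exceeds a large universal constant. Set $t=4R^2/\Delta$.

**The prior.** Let $x(g)$ maximize $\Phi_g(x)=\langle g,x\rangle-\Psi(x)/t$ over $K$. Write $x=x(g)$ and $x'=x(g')$. Comparing $x$ with the midpoint and using (9) gives $\Phi_g(x)-\Phi_g(x')\ge d(x,x')^2/(4t)$. Adding the same inequality for $g'$ yields $\langle g-g',x-x'\rangle\ge d(x,x')^2/(2t)$. So the maximizer is unique, and

$$d(x(g),x(g'))\le2t|g-g'|.\tag{11}$$

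Our prior is the law of $x(G)$.

**Basins are small.** For a nonempty basin let

$$\varphi(g)=\sup_{x\in K}\langle g,x\rangle-\sup_{x\in B_y}\langle g,x\rangle.$$

Its mean is at least $\Delta$. Its gradient is almost everywhere a difference of two points of $K$, so (9) shows that it is $\sqrt8R$-Lipschitz. By optimality, $\langle g,x(g)\rangle$ is within $R^2/t=\Delta/4$ of the supremum over $K$. Thus $x(g)\in B_y$ implies $\varphi(g)\le\Delta/4$. Concentration gives

$$\gamma\{g:x(g)\in B_y\}\le s:=\exp\big(-\Delta^2/(32R^2)\big).\tag{12}$$

**Small cells cause disagreement.** Fix the seed $r$. Let $D_r$ and $E_r$ be the disagreement and error probabilities, averaged over the prior. Let $\pi_y(g)$ be the probability of output $y$ under $P_{x(g)}$. By (11), $\pi_y$ is $2t\sqrt m$-Lipschitz. The cells $U_y=\{\pi_y>1/2\}$ are open and disjoint, so only countably many are nonempty.

Let $\mathcal N$ be the set on which every $\pi_y$ is below $3/4$. Two runs agree there with probability at most $3/4$, so $\gamma(\mathcal N)\le4D_r$. Put $f_y=\min\{1,(4\pi_y-2)_+\}$. Its gradient vanishes almost everywhere outside $U_y\cap\mathcal N$. Hence

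$$\sum_y\int|\nabla f_y|\,d\gamma\le32\,t\sqrt m\,D_r.\tag{13}$$

Call a cell large if $\gamma(U_y)>2s$. By (12), the output $y$ is wrong on at least half of a large cell, and it is produced there with probability above $1/2$. So large cells have total measure at most $4E_r$. At each point outside $\mathcal N$, some $f_y$ equals one. The remaining cells therefore satisfy $\sum\int f_y\,d\gamma\ge1-4D_r-4E_r$. Applying (8) to each of them and using (13),

$$c\sqrt{\log(1/(2s))}\,(1-4D_r-4E_r)\le32\,t\sqrt m\,D_r.$$

Now average over $r$. The factor $1-4D_r-4E_r$ has mean at least $0.04$, so $\Delta/R\le C\rho\sqrt m\,R^2/\Delta$. This proves (10). ∎

**Sequential estimators.** Suppose an estimator has expected sample size at most $\bar m$, error probability at most $0.1$, and disagreement probability at most $\rho\le0.1$. Stopping it after $\lfloor10\bar m/\rho\rfloor$ samples alters a run with probability at most $\rho/10$. The truncated estimator satisfies assumption 3 with $1.2\rho$ in place of $\rho$. Hence (10) holds with $\rho\bar m$ in place of $\rho^2m$.

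## 5 A flat subfamily of a convex class

Throughout this section, $\mathcal P$ is convex and $m(\alpha)$ is bounded by a polynomial in $1/\alpha$. Constants may depend on this bound, but not on $F$ or $\delta$. For a finite $F\subseteq\mathcal P$, let $P$ be uniform on $F$, let $\bar p=\mathbb EP$, and let $f_p=dp/d\bar p$. Then $\mathbb Ef_P(x)=1$ and $f_p(x)\le|F|$ for $\bar p$-almost every $x$.

### 5.1 Likelihood ratios have a moment

**Lemma 5 (Moment bound).** *There are $\eta\in(0,1)$ and $C_0\ge1$ such that $\int\mathbb Ef_P^{1+\eta}\,d\bar p\le C_0$ for every finite $F\subseteq\mathcal P$.*

**Lemma 6 (Entropy bound).** *Every $\delta$-cluster with $\delta\le\sqrt2$ satisfies*

$$\log|F|\le C\big(1+m(\delta/3)\,\delta^2\log(4/\delta)\big).$$

The reason for Lemma 5 is that $n$ samples cannot distinguish $\bar p$ from a mixture of about $n^2$ random members of $F$. Both lie in $\mathcal P$, so learnability forces them to be close. Lemma 6 then follows from Fano's inequality. Appendix A proves both.

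### 5.2 Gaussian noise flattens a cluster

**Lemma 7 (Flat subfamily).** *Let $\delta$ be sufficiently small, put $\ell=\log(1/\delta)$, and let $F$ be a $\delta$-cluster with $|F|\ge16$. There are a measure $\mu$ of mass at most $C_0$ and a compact convex set $K$ of densities $dp/d\mu$, with $p\in\operatorname{conv}F$, such that*

$$\sup_{u\in K}\|u\|_{L_{2+\ell}(\mu)}\le1+C_0,\qquad w(K)\ge\frac{c\,\delta\sqrt{\log|F|}}{\ell}.\tag{14}$$

*The width is computed in $L_2(\mu)$, and every $u\in K$ is bounded by $|F|$.*

*Proof.* **The reference measure.** Let $M(x)=\mathbb Ef_P(x)^{1+\eta}\ge1$ and $\omega=M^{1/\ell}$. Put $d\mu=\omega\,d\bar p$. Its mass is at most $C_0$ by Lemma 5. Write $u_p=f_p/\omega$ for the density of $p$. Jensen's inequality with weights $f_P(x)$ gives $\mathbb Ef_P(x)^{1+\eta/\ell}\le\omega(x)$. Since $\omega\ge1$,

$$\mathbb E\,u_P(x)^{1+\eta/\ell}\le1\quad\text{for almost every }x.\tag{15}$$

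**Separation.** The set $E=\{M>\delta^{-3}\}$ has $\bar p(E)\le C_0\delta^3$. So at least three quarters of the members of $F$ give it mass at most $4C_0\delta^3$. Let $p\ne q$ be two such members. The contribution of $E$ to $h(p,q)^2$ is at most $8C_0\delta^3\le\delta^2/4$.

Since $h(p,\bar p)\le4\delta$, the set where both $f_p$ and $f_q$ are at most $1/256$ has $\bar p$-mass at most $64\delta^2$. It also contributes at most $\delta^2/4$. Everywhere else, $\omega\le e^3$ and

$$(\sqrt{f_p}-\sqrt{f_q})^2\le256e^3(f_p-f_q)^2/\omega.$$

Integrating and using $h(p,q)\ge\delta$ gives $\|u_p-u_q\|_{L_2(\mu)}\ge c\delta$.

**A coupling.** Let $G$ be standard Gaussian in the span of the $u_p$ in $L_2(\mu)$. By Kantorovich duality (Villani, 2003), the maximum of $\mathbb E\langle G,u_P\rangle$ over couplings of $G$ with the uniform $P$ equals

$$\inf_{z\in\mathbb R^F}\Big\{\mathbb E\max_{p\in F}\big(\langle G,u_p\rangle-z_p\big)+\bar z\Big\},$$

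where $\bar z$ is the average of the $z_p$. Normalize so that $\min_pz_p=0$. The expression in braces is then at least $\bar z$.

At least half of the $z_p$ are at most $2\bar z$. At least $|F|/4\ge\sqrt{|F|}$ of these indices belong to the separated family above. By Sudakov's inequality, the expression is also at least $c\delta\sqrt{\log|F|}-\bar z$. Averaging the two bounds, we obtain a coupling with

$$\mathbb E\langle G,u_P\rangle\ge c\delta\sqrt{\log|F|}.\tag{16}$$

**Smoothing.** Let $G'=\sigma G+\sqrt{1-\sigma^2}\,Z$, where $Z$ is standard Gaussian and independent of $(G,P)$, and $\sigma^2=\eta/(\ell(1+\ell))$. Define $U=\mathbb E[u_P\mid G']$. This is a random convex combination of the $u_p$.

Given $G$, the variables $P$ and $G'$ are independent. So, for each $x$, we may apply hypercontractivity to $\mathbb E[u_P(x)\mid G]$. With (15), this gives $\mathbb E\,U(x)^{2+\ell}\le1$. Integrating over $x$ and applying Jensen's inequality, $\mathbb E\|U\|_{L_{2+\ell}(\mu)}^2\le C_0$.

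Let $\bar u=1/\omega\le1$ be the density of $\bar p$, and set

$$K=\big\{u\in\operatorname{conv}\{u_p:p\in F\}:\|u-\bar u\|_{L_{2+\ell}(\mu)}\le1\big\}.$$

The first bound in (14) is immediate. For the second, let

$$V=\max\{1,\|U-\bar u\|_{L_{2+\ell}(\mu)}\},\qquad Y=\sup_{u\in K}\langle G',u-\bar u\rangle.$$

Then $\bar u+(U-\bar u)/V\in K$ and $\mathbb EV^2\le C$. If $L=\max_{u\in K}\|u-\bar u\|_{L_2(\mu)}$, then $\operatorname{Var}Y\le L^2$ and $w(K)=\mathbb EY\ge L/\sqrt{2\pi}$. Thus $\mathbb EY^2\le Cw(K)^2$. By Cauchy–Schwarz,

$$\sigma\,\mathbb E\langle G,u_P\rangle=\mathbb E\langle G',U-\bar u\rangle\le\mathbb E[VY]\le Cw(K).$$

Since $\sigma\ge c/\ell$, (16) completes the proof. ∎

### 5.3 Flat sets admit small penalties

**Lemma 8 (Penalty).** *Let $K$ be as in Lemma 7. Every compact convex $E\subseteq K$ of Hellinger diameter at most $s\le1$ satisfies assumption 1 of Proposition 4, for the $L_2(\mu)$ norm, with*

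$$R^2=Cs^2\big(\log(e/s)+s^{-2/\ell}\big).\tag{17}$$

The penalty is a squared norm plus a relative entropy. The first term controls the Hilbert distance and the second controls the Hellinger distance. Appendix B gives the calculation.

## 6 Proof of the main theorem

The upper bounds hold without convexity. They are proved in Appendices C and D.

**Proposition 9 (Upper bounds).** *For every class $\mathcal P$, every $\alpha\le1$ and every $\rho\le1/10$,*

$$m(C\alpha)\le\frac{CH(\alpha)}{\alpha^2},\qquad m_{\rm rep}(C\alpha,\rho)\le\frac{CH(\alpha)^2}{\alpha^2\rho^2},\qquad\bar m_{\rm rep}(C\alpha,\rho)\le\frac{CH(\alpha)^2}{\alpha^2\rho},$$

*where $C$ is universal.*

**Proof of Theorem 1.** If $m(\alpha)=\tilde O(\alpha^{-b})$, Lemma 6 gives $H(\alpha)=\tilde O(\alpha^{2-b})$. Proposition 9 then gives the replicable bound. This direction holds for all $b\ge2$.

Conversely, assume the replicable bound. Then $m(\alpha)$ is polynomially bounded, so Section 5 applies. Fix a small $\delta$ and a $\delta$-cluster $F$ with $|F|\ge16$, and take $K$ from Lemma 7. Let $W(s)$ be the supremum of $w(E)$ over nonempty $E\subseteq K$ of Hellinger diameter at most $s$. Passing to closed convex hulls, it suffices to consider compact convex $E$.

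We have $W(4\delta)=w(K)$. Also $W(s)\to0$ as $s\to0$, because such sets have $L_2(\mu)$-diameter at most $2\sqrt{|F|}\,s$ and dimension at most $|F|$.

An $(s/4)$-accurate estimator has basins of Hellinger diameter at most $s/2$. Apply Proposition 4 to $E$ with $\Delta=w(E)-W(s/2)$, and take the supremum over $E$. With $\rho=\rho(s/4)$ and $R$ as in (17),

$$W(s)-W(s/2)\le C\Big(R+R^{3/2}\big(\rho^2m_{\rm rep}(s/4,\rho)\big)^{1/4}\Big).\tag{18}$$

At $s_j=4\delta2^{-j}$, equation (17) gives $R\le C\sqrt{\ell(j+1)}\,2^{j/\ell}s_j$. By assumption,

$$\rho^2m_{\rm rep}(s_j/4,\rho)\le C(\ell(j+1))^Cs_j^{2-2b}.$$

Summing (18) over $j\ge0$, and using $s_j\le s_j^{2-b/2}$,

$$w(K)\le C\ell^C\delta^{2-b/2}\sum_{j\ge0}(j+1)^C\,2^{3j/(2\ell)}\,2^{-j(2-b/2)}.$$

Since $b<4$, the series is bounded uniformly for small $\delta$. Comparison with (14) gives $\log|F|\le C\ell^C\delta^{2-b}$. Clusters at scales above a fixed constant have bounded size by Lemma 6. Hence $H(\alpha)=\tilde O(\alpha^{2-b})$, and Proposition 9 gives $m(\alpha)=\tilde O(\alpha^{-b})$. ∎

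**Proof of Theorem 2.** For distinct $p,q\in\mathcal P$, the mixtures $p_t=(1-t)p+tq$ satisfy $h(p_t,p_{t'})\asymp|t-t'|$ on $[1/4,3/4]$. Testing two of them shows that $b\ge2$. Clearly $b_{\rm rep}\ge b$, and the first direction above gives $b_{\rm rep}\le2b-2$.

If $b_{\rm rep}<\min\{2b-2,6\}$, choose $b'$ strictly between $(b_{\rm rep}+2)/2$ and $\min\{b,4\}$. Theorem 1 with exponent $b'$ gives $b\le b'$, a contradiction. So (3) is necessary. Appendix E constructs a class for every pair that satisfies it. ∎

**Proof of Theorem 3.** The upper bounds follow from Proposition 9 and (5). For the lower bounds, let $\varepsilon=\alpha/c_1\le\alpha_0$, with $c_1$ to be chosen. By (5), $H(\varepsilon)\ge c_1^aH(\alpha)/D$, so we may assume that $H(\varepsilon)$ is large.

Choose a $\delta$-cluster with $\delta\ge\varepsilon$ and $\log|F|=H(\varepsilon)$. Shrink its parameters toward one of them, $\theta_0$, by the factor $\varepsilon/\delta$. The new points lie in $\Theta$ and have mutual distances in $[\varepsilon,4\kappa\varepsilon]$. Let $K$ be their convex hull. Then $w(K)\ge c\varepsilon\sqrt{H(\varepsilon)}$ by Sudakov's inequality, and $\Psi(\theta)=|\theta-\theta_0|^2$ satisfies (9) with $R=4\kappa\varepsilon$.

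A basin has Hellinger diameter at most $2\alpha$. By the splitting property, it is a union of at most $\exp(jH(2^{-j}\alpha))$ sets of Hellinger diameter at most $2^{1-j}\alpha$. Dudley's inequality and (5) give

$$w(B_y)\le C\kappa\sum_{j\ge1}2^{-j}\alpha\sqrt{jH(2^{-j}\alpha)}\le C'c_1^{1-a/2}\,\varepsilon\sqrt{H(\varepsilon)},$$

where $C'$ depends only on $\kappa,a,D$. Fix $c_1$ so that this is at most $w(K)/2$. Proposition 4 with $\Delta=w(K)/2$ yields $\rho^2m\ge cH(\varepsilon)^2/\varepsilon^2$. Its sequential form gives the same bound for $\rho\bar m$. ∎

Suppose the logarithm of the Hellinger covering number $N(\alpha)$ is of order $\alpha^{-a}$, with $0<a<2$. Then (5) holds for small $\alpha_0$. Indeed, $H(\alpha)\le C\alpha^{-a}$, and splitting gives $\log N(2\alpha)\le\log N(2^J\alpha)+JH(\alpha)$. A large constant $J$ shows that $H(\alpha)\asymp\alpha^{-a}$. Known entropy estimates therefore translate directly into replicable rates.

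**Corollary 10 (Shallow networks).** *Fix $d\ge2$. Consider regression with standard Gaussian noise and uniform design on the unit ball of $\mathbb R^d$. Let the regression function range over the closed convex hull of the functions $\pm(\langle v,x\rangle+t)_+$ with $|v|=1$ and $|t|\le2$. For small $\alpha$ and $\rho\le1/10$,*

$$m_{\rm rep}(\alpha,\rho)\asymp_d\rho^{-2}\alpha^{-6(d+1)/(d+3)}.$$

Here $a=2d/(d+3)$, because this class has $L_2$ entropy numbers of order $n^{-(d+3)/(2d)}$ (Siegel and Xu, 2024).

The rounding step of Appendix C also closes the logarithmic gap left by Dewasurendra (2026).

**Corollary 11 (Histograms).** *For large $k$ and small $\alpha,\rho$, the $\rho$-replicable sample complexity of estimating a distribution on $[k]$ to expected total-variation error $\alpha$ is $\Theta(k^2/(\alpha^2\rho^2))$.*

## 7 Discussion

The two exponents measure different things. Ordinary estimation pays for the number of distinguishable distributions. The extra cost of replicability comes from directions in which the distribution can vary continuously. Below the threshold, convexity forces these quantities to have the same growth exponent. Above it, entropy can come from the discrete choice of a sparse support, and that choice is easy to repeat.

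Several questions remain. Theorem 1 loses logarithmic factors, and we do not know whether they are needed. For $b>4$, Theorem 2 lists the possible exponents but does not give a geometric parameter that selects among them. Proposition 4 allows any loss, but our general bounds on the width of a basin use Hellinger loss. An analogue of Theorem 2 for total variation is open.

## A The moment and entropy bounds

**Proof of Lemma 5.** Choose $b'\ge2$ with $m(\alpha)\le C\alpha^{-b'}$ for $\alpha\le1$. Define the nonincreasing function

$$T(\lambda)=\mathbb E\int(f_P-\lambda)_+\,d\bar p\le1.$$

Fix an $\alpha$-accurate estimator with $n=m(\alpha)$ samples, and an integer $N\ge5n^2$. Let $Q$ be the average of independent uniform members $P_1,\dots,P_N$ of $F$. Both $Q$ and $\bar p$ belong to $\mathcal P$.

Draw $n$ samples from $Q$ by first choosing $n$ independent uniform indices. They are distinct with probability at least $0.9$. Conditional on this event, and averaged over the $P_i$, the sample has law $\bar p^{\,n}$. So the output is within $\alpha$ of $\bar p$ with probability at least $0.81$. It is within $\alpha$ of $Q$ with probability at least $0.9$. Therefore $h(Q,\bar p)\le2\alpha$ with probability at least $0.71$.

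The function $(x-2)_+$ is superadditive on $[0,\infty)$ and is at most $2(\sqrt x-1)^2$. Hence

$$\frac1N\sum_{i=1}^N\int(f_{P_i}-2N)_+\,d\bar p\le\int\Big(\frac{dQ}{d\bar p}-2\Big)_+d\bar p\le2h(Q,\bar p)^2.$$

The left side is an average of independent $[0,1]$-valued variables with mean $T(2N)$. By Chebyshev's inequality it is within $N^{-1/2}$ of that mean with probability at least $3/4$. The two events intersect, so

$$T(2N)\le8\alpha^2+N^{-1/2}.$$

For large $N$ we may take $\alpha=CN^{-1/(2b')}$. Thus $T(\lambda)\le C\lambda^{-1/b'}$ for all $\lambda\ge1$. With $\eta=1/(2b')$,

$$\int\mathbb Ef_P^{1+\eta}\,d\bar p=\eta(1+\eta)\int_0^\infty\lambda^{\eta-1}T(\lambda)\,d\lambda\le C_0.\qquad∎$$

**Proof of Lemma 6.** Every $p\in F$ has $h(p,\bar p)\le4\delta$. Apply (7), and split the integral at $f_p=\lambda\ge1$. Above this level, the integrand is at most $C\lambda^{-\eta/2}f_p^{1+\eta}$. Lemma 5 gives

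$$\mathbb E\,D_{\rm KL}(P\|\bar p)\le C\delta^2(1+\log\lambda)+C\lambda^{-\eta/2}.$$

For $\lambda=(2/\delta)^{4/\eta}$, this is at most $C\delta^2\log(4/\delta)$. A $(\delta/3)$-accurate estimator identifies $P$ with probability at least $0.9$. Fano's inequality now gives

$$0.9\log|F|-\log2\le m(\delta/3)\,\mathbb E\,D_{\rm KL}(P\|\bar p).\qquad∎$$

## B The penalty

We prove Lemma 8. Fix $u_0\in E$, put $v=u_0+s^2$, and define

$$\Psi(u)=\int\Big[(u-u_0)^2+u\log\frac uv-u+v\Big]\,d\mu.$$

This function is nonnegative and continuous on $E$. The quadratic term has midpoint gap $\frac14\|u-u'\|_{L_2(\mu)}^2$. The function $x\log x$ has second derivative $1/x$, so its midpoint gap between $x$ and $x'$ is at least

$$\frac{(x-x')^2}{8\max\{x,x'\}}\ge\frac{(\sqrt x-\sqrt{x'})^2}8.$$

The other terms are affine in $u$. This proves (9).

To bound $\Psi$, put $g=(\sqrt u-\sqrt{u_0})^2$ and $z=\max\{u,u_0\}$. Pointwise,

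$$(u-u_0)^2\le4gz,\qquad(\sqrt u-\sqrt v)^2\le2g+2s^2,\qquad\log_+(u/v)\le2\log(1/s)+z.$$

By (7), the integrand of $\Psi$ is at most $C(g+s^2)(\log(e/s)+z)$. We know that $\int g\,d\mu\le s^2$, that $\int z\,d\mu\le2$, and that $\mu$ has mass at most $C_0$. It remains to bound $\int gz\,d\mu$.

Let $B=1+C_0$ and split at $z=\lambda$. Since $g\le z$, (14) gives

$$\int gz\,d\mu\le\lambda s^2+\lambda^{-\ell}\int z^{2+\ell}\,d\mu\le\lambda s^2+2B^{2+\ell}\lambda^{-\ell}.$$

For $\lambda=Bs^{-2/\ell}$, the right side is $Bs^{2-2/\ell}+2B^2s^2$. This proves (17). ∎

## C The estimator

We prove Proposition 9. Assume $H=H(\alpha)<\infty$, and let $\mathcal Q$ be a maximal $\alpha$-separated subset of $\mathcal P$. By the splitting property, a ball of radius $2^j\alpha$ with $j\ge1$ contains at most $e^{jH}$ points of $\mathcal Q$. In particular, $\mathcal Q$ is finite. Let $q^*\in\mathcal Q$ be within $\alpha$ of the true $p\in\mathcal P$.

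**An ordinary estimator.** We use the tests of Le Cam and Birgé (Birgé, 1983, 2006). For any $q\ne q'$ there is an $n$-sample test between them with the following guarantee. If the truth is within $h(q,q')/4$ of one of them, the other wins with probability at most $\exp(-cnh(q,q')^2)$.

Run these tests on all pairs in $\mathcal Q$. Let $\Gamma(q)$ be the largest distance from $q$ to a point that beats it, or zero if there is none. Let $\hat q$ minimize $\Gamma$. If $\hat q\ne q^*$, one of the two beats the other, so $h(\hat q,q^*)\le\Gamma(q^*)$. For $j\ge2$,

$$\Pr\{\Gamma(q^*)>2^j\alpha\}\le\sum_{i\ge j}\exp\big((i+1)H-cn4^i\alpha^2\big).$$

With $n=\lceil CH/\alpha^2\rceil$, this gives $\mathbb Eh(\hat q,q^*)^2\le25\alpha^2$. Markov's inequality proves the first bound.

**Rounding.** Identify each member of $\mathcal Q$ with its square-root density. These vectors span a Euclidean space. Let $\bar x$ be the average of $T$ independent copies of $\hat q$, and let $\bar x'$ be the average from a second run. Then

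$$\mathbb E|\bar x-q^*|^2\le25\alpha^2,\qquad\mathbb E|\bar x-\bar x'|^2\le50\alpha^2/T.$$

Put $\tau=\alpha/\sqrt H$. Let $\nu_x$ be the law of the point of $\mathcal Q$ nearest to $x+\tau G$. Data processing gives $d_{\rm TV}(\nu_x,\nu_{x'})\le|x-x'|/(2\tau)$.

Correlated sampling uses a shared seed to sample from any law on a finite set. The samples for two laws differ with probability at most twice their total-variation distance (Kleinberg and Tardos, 2002). We output a correlated sample from $\nu_{\bar x}$. Two runs disagree with probability at most $\sqrt{50H/T}$, which is at most $10^{-3}$ for $T=\lceil CH\rceil$.

For accuracy, condition on $|\bar x-q^*|\le C_1\alpha$. This fails with probability at most $25/C_1^2$. A net point at distance $t\ge4C_1\alpha$ from $q^*$ can be nearest only if $\tau G$ has component at least $t/4$ in its direction. This has probability at most $\exp(-Ht^2/(32\alpha^2))$. Summing over dyadic shells gives at most

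$$\sum_{i:\,2^i\ge2C_1}\exp\big((i+1)H-4^iH/32\big).$$

For large $C_1$, the output is therefore within $C\alpha$ of $p$ except with probability $10^{-3}$. The estimator uses $O(H^2/\alpha^2)$ samples, and Lemma 12 below completes the proof. ∎

**Proof of Corollary 11.** The lower bound is Theorem 1 of Dewasurendra (2026). For the upper bound, the empirical distribution satisfies $\mathbb Eh(\hat p,p)^2\le\mathbb E\chi^2(\hat p,p)\le k/m$. Apply the rounding step in $\mathbb R^k$ to $\sqrt{\hat p}$, with $\tau=\alpha/\sqrt k$ and a finite Hellinger $\alpha$-net. The disagreement probability is at most $2k/(\alpha\sqrt m)$. The expected Hellinger error, which bounds total variation, is at most $3\alpha+2\sqrt{k/m}$. Take $m=\lceil4k^2/(\alpha^2\rho^2)\rceil$ and rescale $\alpha$. ∎

## D Amplification

**Lemma 12.** *Let $A$ have finite range and use $n$ samples. Suppose its error and disagreement probabilities are at most $10^{-3}$ for each $p\in\mathcal P$. For $\rho\le1/10$, there is an estimator using $Cn/\rho^2$ samples that is $\rho$-replicable for every distribution and errs with probability at most $1/10$ on $\mathcal P$. There is also a sequential estimator with these guarantees and expected sample size at most $Cn/\rho$.*

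*Proof.* Fix any distribution $p$. Let $\xi_r$ be the probability that two runs of $A$ with seed $r$ agree, and let $\xi=\mathbb E_r\xi_r$. The new seed contains a threshold $v$ uniform on $[0.8,0.9]$, seeds $r_1,r_2,\dots$, and thresholds $v_1,v_2,\dots$ uniform on $[0.6,0.7]$. All are independent.

**An ideal rule.** If $\xi\le v$, return a fixed default. Otherwise find the first $i$ with $\xi_{r_i}>v_i$, and return the most likely output of $A(\cdot\,;r_i)$. That output has probability above $0.6$. The result depends only on $p$ and the seed.

If $\xi>0.8$, then $\Pr_r\{\xi_r>0.7\}\ge1/3$. So the rule reaches trial $i$ with probability at most $(2/3)^{i-1}$. For $p\in\mathcal P$, Markov's inequality shows that it errs with probability at most $10^{-3}/0.3+10^{-3}/0.6=0.005$. It therefore suffices to reproduce the ideal output with probability at least $1-\rho/2$.

Let $\varepsilon$ be a small constant multiple of $\rho$. We abandon the search after $L=\lceil3\log(1/\varepsilon)\rceil$ trials, which costs probability at most $\varepsilon$. Each comparison concerns the bias of a coin that can be flipped using $2n$ samples. For the coin with bias $\xi$, each flip uses a new seed for $A$.

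**Fixed sample size.** Draw $\lceil\varepsilon^{-2}\rceil$ pairs of blocks and reuse them for all coins. An empirical comparison is wrong only if the threshold lies between the true and empirical biases. This has probability at most $5\varepsilon$.

The event that the ideal rule reaches trial $i$ is independent of the data and of $(r_i,v_i)$. Summing the geometric series, some required comparison is wrong with probability at most $20\varepsilon$. A majority vote over the blocks finds the most likely output except with probability $O(\varepsilon)$.

**Sequential sampling.** Use fresh data for each comparison. Let $J=\lceil\log_2(1/\varepsilon)\rceil$. At stage $j=0,\dots,J$, make $(J-j+1)4^j$ new flips. Stop and compare if their mean is more than $2^{-j}$ from the threshold, or if $j=J$.

The test continues past stage $j$ with probability at most $20\cdot2^{-j}$. Its expected number of flips is therefore at most $C\sum_j(J-j+1)2^j=O(1/\varepsilon)$.

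Let $e_j$ be the absolute estimation error at stage $j$. A wrong decision at $j<J$ requires both $e_j>2^{-j}$ and a threshold between the two biases. By Cauchy–Schwarz and Hoeffding's inequality, this has probability at most

$$10\,\mathbb E\big[e_j\mathbf 1\{e_j>2^{-j}\}\big]\le C2^{-j}e^{-(J-j)}.$$

These bounds sum to $O(\varepsilon)$, and the last stage errs with probability $O(\varepsilon)$.

As before, a run departs from the ideal rule with probability $O(\varepsilon)$. It thus makes at most $4+O(L\varepsilon)=O(1)$ comparisons in expectation. Whether it starts a comparison is independent of the cost of that comparison. The final vote needs $O(\log(1/\varepsilon))$ blocks. ∎

## E Completion of Theorem 2

We construct a convex class for each pair in (3). The Bernoulli distributions have bounded $H$, and so give $(2,2)$.

### E.1 The upper boundary

Fix $b>2$ and put $\beta=1/(b-2)$. Take the densities on $[0,1]$ with values in $[1/2,2]$ and $\beta$-Hölder norm at most $2$. Here $H(\alpha)\le C\alpha^{-1/\beta}$ (Kolmogorov and Tikhomirov, 1959). By Proposition 9, the exponents are at most $b$ and $2b-2$.

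Perturb the uniform density by $k$ disjoint smooth mean-zero bumps of width $1/k$ and height at most $ck^{-\beta}$. This gives a subfamily indexed by $K=[-s/\sqrt k,s/\sqrt k]^k$, with $s\asymp k^{-\beta}$ and

$$c|x-x'|\le h(P_x,P_{x'})\le|x-x'|.$$

We have $w(K)=\sqrt{2/\pi}\,s\sqrt k$. When $\alpha$ is a small multiple of $s$, basins have Euclidean diameter at most $s/2$, and hence width at most $s\sqrt k/2$. Proposition 4, with $\Psi(x)=|x|^2$ and $R=s$, gives $m_{\rm rep}(\alpha,1/10)\ge ck^2/s^2$ for large $k$. Thus $b_{\rm rep}=2b-2$. The necessary condition (3) then forces the ordinary exponent to equal $b$.

### E.2 The lower boundary

Fix $b\ge4$. Put $a=b-2$ and $\lambda_j=(1+\log j)^{1/a}$. On $\{-1,1\}^{\mathbb N}$ with the uniform measure, take the densities

$$p_\theta(x)=1+\frac12\sum_{j\ge1}\theta_jx_j,\qquad\sum_j\lambda_j|\theta_j|\le1.\tag{19}$$

They form a convex class with values in $[1/2,3/2]$, so $h(p_\theta,p_{\theta'})\asymp\|\theta-\theta'\|_2$. We show that the exponents are $b$ and $\max\{b,6\}$.

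**The estimator.** Keep the finitely many coordinates with $\lambda_j\le1/\alpha$, and estimate the others by zero. This loses at most $\alpha$ in $\ell_2$. For a kept coordinate, let $\hat\theta_j$ be twice the sample mean of $x_j$. Put $\tau_j=\alpha^2\lambda_j$ and

$$z_j=\operatorname{sign}(\hat\theta_j)\big(|\hat\theta_j|/\tau_j-1\big)_+.$$

Consider the law obtained by rounding the $z_j$ independently to adjacent integers $n_j$, going up with probability $\sin^2(\pi(z_j-\lfloor z_j\rfloor)/2)$. Draw the whole vector $(n_j)$ from this law by correlated sampling. Project $(\tau_jn_j)$ in $\ell_2$ onto the parameter set, and return the corresponding density.

**Accuracy.** Let $m\ge C\alpha^{-b}$. Since $a\ge2$, each kept coordinate has $m\tau_j^2\ge C\lambda_j^a=C(1+\log j)$. By Hoeffding's inequality and a union bound, all kept coordinates satisfy $|\hat\theta_j-\theta_j|\le\tau_j/2$, except with probability $10^{-4}$.

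On this event, $z_j=0$ outside the set $I$ of kept coordinates with $|\theta_j|>\tau_j/2$. The constraint in (19) gives

$$\sum_{j\in I}\tau_j^2\le2\alpha^2,\qquad|I|\le2\alpha^{-2},\qquad\sum_{j\text{ kept},\ j\notin I}\theta_j^2\le\alpha^2/2.$$

The error in a coordinate of $I$ is at most $5\tau_j/2$, and projection does not increase the total error. So the total error is $O(\alpha)$.

**Agreement.** The square root of the scalar rounding law moves at speed $\pi/2$ as $z_j$ varies. Squared Hellinger distance is subadditive over products. Thus two runs disagree with probability at most

$$2\cdot10^{-4}+\pi\Big(\sum_{j\in I}\frac{\mathbb E(\hat\theta_j-\hat\theta_j')^2}{\tau_j^2}\Big)^{1/2}\le2\cdot10^{-4}+\frac{4\pi}{\alpha^3\sqrt m}.$$

This is below $10^{-3}$ when also $m\ge C\alpha^{-6}$. By Lemma 12, the exponents are at most $b$ and $\max\{b,6\}$.

**Lower bounds.** Let $e_j$ denote the coordinate vectors. The parameters $e_j/\lambda_M$ with $j\le M$ give $M$ equidistant distributions, at distance $\delta\asymp(\log M)^{-1/a}$. Lemma 6 shows that the ordinary exponent is at least $b$. Condition (3) then gives $b_{\rm rep}\ge\max\{b,6\}$.

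### E.3 Intermediate pairs

For $b<4$, condition (3) allows only the upper boundary. So let $b\ge4$ and $\max\{b,6\}\le b_{\rm rep}\le2b-2$. Let $\mathcal P_1$ be the class (19). Let $\mathcal P_2$ be the class of Section E.1 with ordinary exponent $(b_{\rm rep}+2)/2\le b$. On the disjoint union of their sample spaces, take

$$\mathcal P=\{\tfrac12p_1+\tfrac12p_2:p_1\in\mathcal P_1,\ p_2\in\mathcal P_2\}.$$

Squared Hellinger distance on this convex class is the average of the two componentwise values. The class contains the cluster of Section E.2 and the cube of Section E.1, with distances divided by $\sqrt2$. Both lower bounds therefore persist.

For the upper bounds, run the estimator of Section E.2 and the rounding estimator of Appendix C on the samples from the respective parts. A constant factor more samples ensures that both parts receive enough data, except with small constant probability. All failure probabilities can be made as small a constant as desired, so Lemma 12 applies to the combined estimator. The exponents are exactly $(b,b_{\rm rep})$. ∎

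**Convexity is necessary.** For any $a>0$, consider only the parameters $e_j/\lambda_j$, $j\ge1$, in (19). Fano's inequality on $M\le j\le2M$ shows that the ordinary exponent is at least $2+a$. Now report $e_j/\lambda_j$ for the first kept $j$ with $\hat\theta_j>1/(2\lambda_j)$, or the uniform density if there is none. With $C\alpha^{-2-a}$ samples, Hoeffding's inequality shows that this rule returns one fixed $O(\alpha)$-accurate answer except with probability $10^{-4}$. By Lemma 12, this nonconvex class has $b_{\rm rep}=b=2+a$.
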